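# The dependence between the row and column sums of a random non-negative integer matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast estimates of the number of non-negative integer matrices with given margins rest on guesses about how the column sums of a uniformly random matrix affect its row sums. Here we find the direction and strength of this effect for $m\times n$ matrices of total $N$, for all $m,n,N\ge2$. Making the column sums less even, in the sense of majorization, makes the row sums stochastically less even. It follows that Good's independence estimate is a lower bound whenever the row sums are all equal and the column sums are all equal, an inequality predicted by Canfield and McKay. The maximal correlation between the margins is independent of $N$ and is attained only by their sums of squares, the statistic behind the "effective columns" estimate of Jerdee, Kirkley, and Newman. We also bound mean relative errors on the margins of a uniformly random matrix. The effective columns estimate has error $O(1/(n\sqrt m))$ when $N\ge mn$, and we give a closed-form estimate with error $O(1/(mn))$ for every $N$.

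## 1 Introduction

Let $\Omega(\mathbf r,\mathbf c)$ be the number of $m\times n$ non-negative integer matrices, or contingency tables, with row sums $\mathbf r$, column sums $\mathbf c$, and total $N$. Matrices with given column sums alone are easy to count. Computing $\Omega$ therefore amounts to computing the distribution $\Pr(\mathbf r|\mathbf c)$ of the row sums of a uniformly random matrix with column sums $\mathbf c$.

The estimate $\Omega^{\rm GC}$ of Good and Crook [2] assumes that $\mathbf c$ has no effect on $\mathbf r$. The effective columns estimate $\Omega^{\rm EC}$ of Jerdee, Kirkley, and Newman [1] assumes that uneven columns behave like a smaller number of unconstrained columns, a number determined by $\sum_jc_j^2$. This makes two claims: that less even columns produce less even rows, and that the sum of squares is the feature of $\mathbf c$ that matters most. In this paper we ask whether these claims are true of $\Pr(\mathbf r|\mathbf c)$ itself. We show that each has an exact form valid at every size and density.

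Related work is of three kinds. The first concerns the ratio $\Omega/\Omega^{\rm GC}$. Barvinok [3, 4] showed that it is at least $N^{-O(m+n)}$ and can be exponentially large, so that the margins "attract" on a logarithmic scale, and Lyu and Pak [5] found a phase transition in this attraction. Asymptotic formulas are known for sparse margins [6] and for smooth dense ones [7]. For equal row sums and equal column sums, Canfield and McKay [8] proved that the ratio tends to $\sqrt e$ when $m$ and $n$ grow at comparable rates with the density bounded below. They conjectured a finer formula for all sizes and noted the expected consequence $\Omega\ge\Omega^{\rm GC}$. We prove this inequality, though not their full conjecture. The general lower bound of Brändén, Leake, and Pak [9], recently extended to other polytopes [10], falls short by a factor $e^{\Theta(n\log n)}$ for equal margins at fixed shape and density, where ours loses only $\sqrt e+o(1)$.

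The second kind concerns majorization [11]. The count $\Omega$ is known to decrease as $\mathbf c$ becomes less even [12]. So does the normalizing constant of $\Pr(\mathbf r|\mathbf c)$, however, so this does not answer our question. The closest results are two special cases of our Theorem 1. Its continuous limit for two rows is Proschan's peakedness theorem [13] for uniform variables. Its restriction to symmetrized exponential test functions is an inequality of Cuttler, Greene, and Skandera [14] for complete symmetric polynomials. Our bounds on $\Omega$ use indicator functions as test functions, in any number of rows.

The third kind concerns Markov chains with polynomial eigenfunctions [15]. Caputo, Quattropani, and Sau [16] recently proved that the spectral gap of a broad class of stochastic exchange models is attained in degree at most two. The dominance of degree two in our Theorem 3 is an instance of their phenomenon, for which we give a short direct proof. Our error bounds require in addition an estimate of the entire spectrum.

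## 2 Summary of results

Throughout, $m,n,N\ge2$, and margins are non-negative integer vectors with sum $N$, zeros allowed. Unless otherwise stated, probabilities refer to the uniform distribution on all $m\times n$ non-negative integer matrices of total $N$. We write $r^2=\sum_ir_i^2$ and $c^2=\sum_jc_j^2$. The letter $C$ denotes an absolute constant that may change from line to line. For $\alpha>0$ define

$$\Pr(\mathbf r|\alpha)=\binom{N+m\alpha-1}{N}^{-1}\prod_i\binom{r_i+\alpha-1}{r_i},\qquad \Omega(\mathbf r,\mathbf c;\alpha)=\Pr(\mathbf r|\alpha)\prod_j\binom{c_j+m-1}{m-1}.$$

For integer $\alpha$, the first expression is the distribution of the row sums of a uniform $m\times\alpha$ matrix of total $N$. The estimate $\Omega^{\rm GC}$ is $\Omega(\mathbf r,\mathbf c;n)$. The estimate $\Omega^{\rm EC}$ is $\Omega(\mathbf r,\mathbf c;\alpha_{\mathbf c})$, where

$$\frac1{m\alpha_{\mathbf c}+1}=\frac{c^2-N}{(m+1)N(N-1)}.\tag{2.1}$$

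This choice gives $\Pr(\mathbf r|\alpha_{\mathbf c})$ the same means and covariances as $\Pr(\mathbf r|\mathbf c)$ [1].

Our first result gives the direction of the dependence. For vectors with equal sums, write $\mathbf c\preceq\mathbf c'$ if, for every $k$, the $k$ largest entries of $\mathbf c$ have sum no greater than the $k$ largest entries of $\mathbf c'$. A function is *Schur-convex* if it is non-decreasing in this order and *Schur-concave* if it is non-increasing. The least vectors in the order are the *balanced* ones, whose entries differ by at most 1.

**Theorem 1.** *Let $f$ and $g$ be Schur-convex. If $\mathbf c\preceq\mathbf c'$, then*

$$\mathbf E[f(\mathbf r)\,|\,\mathbf c]\le\mathbf E[f(\mathbf r)\,|\,\mathbf c'].\tag{2.2}$$

*Moreover $\operatorname{cov}(f(\mathbf r),g(\mathbf c))\ge0$.*

**Corollary 2.** *Let $\mathbf r$ be balanced. Then $\Omega/\Omega^{\rm GC}$ is a Schur-concave function of $\mathbf c$, and for every $\mathbf c$,*

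$$\Omega(\mathbf r,\mathbf c)\ge\Omega\bigl(\mathbf r,\mathbf c;\lfloor N/\max_jc_j\rfloor\bigr).\tag{2.3}$$

*If $\mathbf c$ is also balanced, then $\Omega(\mathbf r,\mathbf c)\ge\Omega^{\rm GC}(\mathbf r,\mathbf c)$.*

Second, we find the strength of the dependence.

**Theorem 3.** *For all non-constant real functions $f(\mathbf r)$ and $g(\mathbf c)$,*

$$|\operatorname{corr}(f(\mathbf r),g(\mathbf c))|\le\sigma,\qquad\text{where}\quad\sigma^2=\frac{(m-1)(n-1)}{mn(m+1)(n+1)}.$$

*Equality holds if and only if $f$ is an affine function of $r^2$ and $g$ is an affine function of $c^2$.*

Third, we bound the mean relative error $\varepsilon(\widehat\Omega)=\mathbf E|\widehat\Omega/\Omega-1|$ of several estimates $\widehat\Omega$. Define

$$\eta_{\mathbf r}=\frac{(mn+1)(r^2-N)}{(n+1)N(N-1)}-1,\qquad\eta_{\mathbf c}=\frac{(mn+1)(c^2-N)}{(m+1)N(N-1)}-1,\qquad\gamma=\frac{N(N-1)}{(N+mn)(N+mn+1)},$$

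and the new estimate

$$\Omega^{(2)}=\Omega^{\rm GC}\left[1+\gamma\,\frac{(mn+2)(mn+3)}{2mn}\,\eta_{\mathbf r}\eta_{\mathbf c}\right].\tag{2.4}$$

**Theorem 4.**

*(a) For every $N$ we have $\varepsilon(\Omega^{(2)})\le C/(mn)$. For each fixed $k\ge1$ there is an estimate $\Omega^{(k)}$, obtained from $\Omega^{(1)}=\Omega^{\rm GC}$ in $O_k(m+n)$ arithmetic operations, with $\varepsilon(\Omega^{(k)})\le C_k(mn)^{-(k+1)/4}$ for every $N$.*

*(b) If $N\ge mn$, then $\varepsilon(\Omega^{\rm EC})\le C/(n\sqrt m)$.*

*(c) If $N\ge mn$ and $mn$ is sufficiently large, then $\varepsilon(\Omega^{\rm GC})\ge1/(C\sqrt{mn})$.*

Thus for large dense matrices the use of effective columns reduces the error by a factor of order at least $\sqrt n$. These are average-case statements about the margins of a uniformly random matrix, the ensemble tested numerically in Appendix B of [1]. For atypical margins the estimates can be poor, and $\Omega^{(k)}$ need not be positive.

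The appendices show that the uniform distribution lies exactly at the threshold for (2.2) within a family of weighted models, and that the inequality reverses for 0-1 matrices.

## 3 The direction of the dependence

Let $\mathbf e_i$ denote the $i$th unit vector. We use three standard facts.

1. If $\mathbf c\preceq\mathbf c'$, then up to permutations $\mathbf c'$ is reached from $\mathbf c$ by steps $\mathbf s+\mathbf e_l\to\mathbf s+\mathbf e_i$ with $s_i\ge s_l$ [11]. Hence a symmetric $f$ is Schur-convex exactly when, for each fixed $\mathbf s$, the value $f(\mathbf s+\mathbf e_i)$ is non-decreasing in $s_i$.

2. Two non-decreasing functions of one random variable have non-negative covariance (Chebyshev). In particular, if $\pi,\pi'$ are positive probability vectors and both $\pi_i/\pi'_i$ and $h_i$ are non-decreasing in $s_i$, then $\sum_i\pi_ih_i\ge\sum_i\pi'_ih_i$.

3. Call a finitely supported non-negative function on the even integers, or on the odd integers, *centered* if it is a non-increasing function of the absolute value. These are the non-negative combinations of indicators of the sets $I_v=\{-v,-v+2,\dots,v\}$ with $v$ of one parity. Convolutions of centered functions are centered, because $1_{I_u}*1_{I_v}=1_{I_{u+v}}+1_{I_{u+v-2}}+\dots+1_{I_{|u-v|}}$.

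### 3.1 Two columns

The main step is to show that larger rows lean more strongly toward the larger column.

**Lemma 5.** *Let $(x_{ij})$ be uniform among the $m\times2$ non-negative integer matrices with row sums $\mathbf s$ and column sums $a\ge b$. Then $(\mathbf Ex_{i1}+1)/(s_i+2)$ is non-decreasing in $s_i$.*

*Proof.* Take two rows with $s_i\ge s_l$ and put

$$\Delta=\frac{x_{i1}-x_{i2}}{s_i+2}-\frac{x_{l1}-x_{l2}}{s_l+2},\qquad d=x_{i1}+x_{l1}-x_{i2}-x_{l2}.$$

The claim is equivalent to $\mathbf E\Delta\ge0$. Given $d$, these rows form a uniform $2\times2$ block with fixed margins. Let $W(d)$ be the number of such blocks and $G(d)$ the average of $\Delta$ over them. Exchanging the columns of the block shows that $W$ is even and $G$ is odd.

Suppose $d\ge0$. The second column of the block has sum $v=(s_i+s_l-d)/2\le s_i$, so $x_{l2}$ is uniform on $\{0,\dots,\min(v,s_l)\}$. If $v\le s_l$, both entries of that column have mean $v/2$, and

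$$G(d)=(v+2)\left(\frac1{s_l+2}-\frac1{s_i+2}\right)\ge0.$$

If $v>s_l$, then $x_{l1}-x_{l2}$ has mean zero and $G(d)=d/(s_i+2)\ge0$.

Let $V(y)$ count the ways to fill the remaining rows so that their first column sum minus their second is $y$. This is a convolution of indicators of sets $I_v$, so it is centered. The probability of $d$ is proportional to $W(d)V(a-b-d)$. Since $a\ge b$, we have $\Pr(d)\ge\Pr(-d)$ for $d>0$. Hence $\mathbf E\Delta=\sum_{d>0}G(d)[\Pr(d)-\Pr(-d)]\ge0$. ∎

Now let $\mathbf y$ be a uniform column with sum $a$, and add 1 to entry $i$ with probability $(y_i+1)/(a+m)$. The result is a uniform column with sum $a+1$, because each outcome $\mathbf z$ receives probability proportional to $\sum_iz_i$.

Start from a uniform matrix with column sums $(a,b)$, where $a\ge b$, and apply this operation to either the first or the second column. Given the initial row sums $\mathbf s$, the new unit lands in row $i$ with respective probabilities

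$$\pi_i=\frac{\mathbf E[x_{i1}|\mathbf s]+1}{a+m},\qquad\pi'_i=\frac{\mathbf E[x_{i2}|\mathbf s]+1}{b+m}.$$

The numerators add to $s_i+2$, so Lemma 5 shows that $\pi_i/\pi'_i$ is non-decreasing in $s_i$. For Schur-convex $f$, facts 1 and 2 give $\sum_i\pi_if(\mathbf s+\mathbf e_i)\ge\sum_i\pi'_if(\mathbf s+\mathbf e_i)$. Averaging over $\mathbf s$, we obtain

$$\mathbf E[f(\mathbf r)\,|\,(a+1,b)]\ge\mathbf E[f(\mathbf r)\,|\,(a,b+1)].\tag{3.1}$$

### 3.2 Any number of columns

If $f$ is Schur-convex and $\mathbf y$ is a uniform column with a given sum, then $\mathbf s\mapsto\mathbf Ef(\mathbf s+\mathbf y)$ is Schur-convex. This is a discrete form of a convolution theorem of Marshall and Olkin [11].

To prove it, let $u=s_i-s_l\ge0$ and condition on all entries of $\mathbf y$ except $y_i$ and $y_l$. Then $y_i-y_l$ is uniform on some $I_v$, and $f$ becomes a non-decreasing function $h$ of the absolute difference between coordinates $i$ and $l$. The conditional mean of $f(\mathbf s+\mathbf e_i+\mathbf y)-f(\mathbf s+\mathbf e_l+\mathbf y)$ telescopes to

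$$\frac{h(u+v+1)-h(|u-v-1|)}{v+1}\ge0,\tag{3.2}$$

as required.

By fact 1 it suffices to prove (2.2) when $\mathbf c$ and $\mathbf c'$ differ by one step, which involves only two columns. The columns are independent given their sums. Averaging $f$ over the other columns one at a time leaves a Schur-convex function, to which (3.1) applies. This proves (2.2).

### 3.3 Correlations and bounds on matrix counts

By (2.2), $\mathbf E[f(\mathbf r)|\mathbf c]$ is Schur-convex in $\mathbf c$. To finish Theorem 1 we therefore need only show that two Schur-convex functions of $\mathbf c$ have non-negative covariance. The argument follows the idea of Harris [17].

The vector $\mathbf c$ is generated by $N$ steps of a Pólya urn, which starts at zero and moves from $\mathbf s$ to $\mathbf s+\mathbf e_j$ with probability proportional to $s_j+m$. Averaging over one step preserves Schur-convexity. Indeed, compare the states $\mathbf s+\mathbf e_i$ and $\mathbf s+\mathbf e_l$ with $s_i>s_l$. Each $j\ne i,l$ is chosen with the same probability from both states, and the outcomes remain ordered. If $i$ or $l$ is chosen, the absolute difference between those two entries becomes at least $s_i-s_l$ from the first state and at most $s_i-s_l$ from the second, so again the outcomes are ordered.

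The conditional expectations of our two functions, given the current state of the urn, are thus Schur-convex at every time. They form two martingales whose increments from state $\mathbf s$ are both non-decreasing in the chosen $s_j$. By fact 2 these increments have non-negative conditional covariance. Summing over the steps proves Theorem 1.

For Corollary 2, note that the indicator of the balanced vectors is Schur-concave, and that these vectors are permutations of one another. So for balanced $\mathbf r$, (2.2) says that $\Pr(\mathbf r|\mathbf c)$ is Schur-concave in $\mathbf c$. The same is then true of $\Omega/\Omega^{\rm GC}=\Pr(\mathbf r|\mathbf c)/\Pr(\mathbf r)$. This ratio has mean 1 under $\Pr(\mathbf c)$ and is largest at balanced $\mathbf c$, where it must be at least 1.

Finally, let $k=\lfloor N/\max_jc_j\rfloor$, so that $1\le k\le n$. Every $\mathbf c'$ supported on the first $k$ columns satisfies $\mathbf c\preceq\mathbf c'$, since for $j\le k$ its $j$ largest entries sum to at least $jN/k$. Averaging $\Pr(\mathbf r|\mathbf c)\ge\Pr(\mathbf r|\mathbf c')$ over the column sums of a uniform $m\times k$ matrix gives (2.3). ∎

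The order in Theorem 1 cannot be replaced by a comparison of $c^2$. For $m=2$, the margins $(3,3,0)$ and $(4,1,1)$ have the same $c^2$, but they leave a row empty with probabilities $1/8$ and $1/10$.

## 4 The strength of the dependence

Define $Tf(\mathbf c)=\mathbf E[f(\mathbf r)|\mathbf c]$. With the inner products given by $\Pr(\mathbf r)$ and $\Pr(\mathbf c)$, its adjoint is $T^*g(\mathbf r)=\mathbf E[g(\mathbf c)|\mathbf r]$. The operator $K=T^*T$ is self-adjoint and positive semidefinite. Its range consists of symmetric functions, so it vanishes on their orthogonal complement.

### 4.1 Reduction to random stochastic matrices

Let $\mathcal P_k$ be the space of symmetric polynomials of degree at most $k$ on the hyperplane $\sum_ir_i=N$. The polynomials $\prod_i\binom{r_i}{s_i}$ with $\sum_is_i=N$ are the indicators of the possible margins. Counting dimensions shows that they form a basis for all polynomials of degree at most $N$ on the hyperplane. Thus we may identify $\mathcal P_N$ with the space of all symmetric functions of $\mathbf r$.

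For $k\le N$, the *leading form* of $f\in\mathcal P_k$ is its homogeneous part $F$ of degree $k$, restricted to $V_m=\{x\in\mathbb R^m:\sum_ix_i=0\}$. It vanishes exactly when $f\in\mathcal P_{k-1}$. Leading forms are polynomials in the power sums of orders $2,\dots,m$, so the dimensions $D_k(m)$ of the spaces of such forms satisfy

$$\sum_{k\ge0}D_k(m)z^k=\prod_{i=2}^m\frac1{1-z^i}.\tag{4.1}$$

Let $U$ be an $m\times n$ matrix whose columns $U_j$ are independent uniform probability vectors. A uniform integer column with sum $c_j$ is a multinomial sample of size $c_j$ from $U_j$. Given $U$, the row sums have mean $U\mathbf c$, and all their cumulants are linear in $\mathbf c$. It follows that $Tf$ is a polynomial of degree at most $k$ with leading form $x\mapsto\mathbf EF(Ux)$ on $V_n$. The same holds for $T^*$, with an independent $n\times m$ matrix $U'$.

Hence $K$ preserves every $\mathcal P_k$ and, being self-adjoint, preserves the orthogonal complement of $\mathcal P_{k-1}$ in $\mathcal P_k$. We call its eigenvalues there the *eigenvalues of degree $k$*. They are those of the map

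$$F(x)\mapsto\mathbf EF(Mx),\qquad M=UU',\tag{4.2}$$

on leading forms, and this map does not involve $N$.

Degree 0 gives the constants, and degree 1 is empty. An entry of $U$ has the $\mathrm{Beta}(1,m-1)$ distribution. Its central moments give, for $x\in V_n$,

$$\mathbf E\|Ux\|_2^2=\frac{m-1}{m(m+1)}\|x\|_2^2,\qquad\mathbf E\sum_i(Ux)_i^3=\frac{2(m-1)(m-2)}{m^2(m+1)(m+2)}\sum_jx_j^3.\tag{4.3}$$

So the single eigenvalue of degree 2 is $\sigma^2$. There is at most one eigenvalue of degree 3, and it is at most $4/(mn)^2$.

### 4.2 The maximal correlation

Almost surely $M$ is a column-stochastic matrix with positive entries, so its $\ell^1$ operator norm $\tau$ on $V_m$ is less than 1. Since $\mathbf E\|Mx\|_2^2=\sigma^2\|x\|_2^2$, the quadratic form $\mathbf E[(1-\tau)\|Mx\|_2^2]$ is positive definite on $V_m$. Thus there is a $\kappa<\sigma^2$ with

$$\mathbf E\bigl[\tau\|Mx\|_2^2\bigr]\le\kappa\|x\|_2^2.$$

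Let $F$ be an eigenvector of (4.2) of degree $k\ge3$, with eigenvalue $\lambda$, and choose $x$ with $F(x)\ne0$. Put $x_t=M_t\cdots M_1x$ for independent copies of $M$. Then $\lambda^tF(x)=\mathbf EF(x_t)$. With constants independent of $t$,

$$|F(x_t)|=O\bigl(\|x_t\|_1^{k-2}\|x_t\|_2^2\bigr)=O\bigl(\tau_1\cdots\tau_t\|x_t\|_2^2\bigr).$$

Taking expectations gives $\lambda^t=O(\kappa^t)$, so $\lambda<\sigma^2$.

On functions of mean zero, therefore, $\sigma^2$ is the largest eigenvalue of $K$, and it is simple. For $f,g$ of mean zero,

$$|\mathbf E\,f(\mathbf r)g(\mathbf c)|\le\|Tf\|_2\|g\|_2\le\sigma\|f\|_2\|g\|_2.$$

For non-zero $f,g$, equality holds exactly when $f\propto r^2-\mathbf Er^2$ and $g\propto Tf\propto c^2-\mathbf Ec^2$. This proves Theorem 3. ∎

## 5 Errors of linear-time estimates

Write $\rho=\Omega/\Omega^{\rm GC}=\Pr(\mathbf r,\mathbf c)/[\Pr(\mathbf r)\Pr(\mathbf c)]$, which is positive for all margins. An estimate $\widehat\Omega=\Omega^{\rm GC}\hat\rho$ has error

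$$\varepsilon(\widehat\Omega)=\sum_{\mathbf r,\mathbf c}\Pr(\mathbf r)\Pr(\mathbf c)\,|\hat\rho-\rho|.\tag{5.1}$$

We will use two known inequalities for a random vector $Y$ with a log-concave distribution, in any dimension. Borell's lemma [18] gives $(\mathbf E\|Y\|_2^j)^{1/j}\le Cj(\mathbf E\|Y\|_2^2)^{1/2}$ for $j\ge2$. The inequality of Carbery and Wright [19] gives $\mathbf EQ(Y)^4\le C(\mathbf EQ(Y)^2)^2$ for every polynomial $Q$ of degree at most two.

### 5.1 New estimates for matrix counts

Let $\rho_k(\cdot,\mathbf c)$ be the orthogonal projection of $\rho(\cdot,\mathbf c)$ onto $\mathcal P_k$, with $\rho_k=\rho$ for $k\ge N$. Set $\Omega^{(k)}=\Omega^{\rm GC}\rho_k$. This amounts to matching the moments of $\Pr(\mathbf r|\mathbf c)$ up to order $k$.

To compute $\rho_k$, solve the normal equations for the products of power sums that span $\mathcal P_k$. The size of this system depends only on $k$. By exchangeability of the rows, its coefficients reduce to boundedly many joint moments of row sums. These are explicit under $\Pr(\mathbf r)$. Under $\Pr(\mathbf r|\mathbf c)$ they follow from the cumulants, which are sums of one explicit term per column. The cost is thus $O_k(m+n)$.

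To obtain (2.4), represent $\mathbf r$ as a multinomial sample of size $N$ from a vector $\mathbf p$ with the $\mathrm{Dirichlet}(n,\dots,n)$ distribution, and put

$$Q=\frac{mn+1}{n+1}\sum_ip_i^2-1.$$

The moments of the Dirichlet distribution give

$$\mathbf EQ=0,\qquad\mathbf EQ^2=\frac{2n(m-1)}{(n+1)(mn+2)(mn+3)}.$$

We have $\mathbf E[\eta_{\mathbf r}|\mathbf p]=Q$, so $\eta_{\mathbf r}$ has mean zero. Given $\mathbf r$, the vector $\mathbf p$ is Dirichlet with parameters $n+r_i$, so $\mathbf E[Q|\mathbf r]=\gamma\eta_{\mathbf r}$. Evaluating $\mathbf E[Q\eta_{\mathbf r}]$ in both ways yields

$$\mathbf E\eta_{\mathbf r}^2=\mathbf EQ^2/\gamma.\tag{5.2}$$

By (4.3), $T\eta_{\mathbf r}=\frac{m-1}{m(n+1)}\eta_{\mathbf c}$. Substituting into $\rho_2=1+\eta_{\mathbf r}\,T\eta_{\mathbf r}/\mathbf E\eta_{\mathbf r}^2$ gives (2.4).

### 5.2 Accuracy of the new estimates

Take an orthonormal basis $\phi_a$ of the symmetric functions, consisting of eigenfunctions of $K$ of definite degree. Then $\rho=\sum_a\phi_a(\mathbf r)\,T\phi_a(\mathbf c)$. The functions $T\phi_a$ are orthogonal, and their squared norms are the eigenvalues. If $t_j$ denotes the sum of the eigenvalues of degree $j$, with $t_j=0$ for $j>N$, then (5.1) and the Cauchy–Schwarz inequality give

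$$\varepsilon(\Omega^{(k)})^2\le\sum_{j>k}t_j.\tag{5.3}$$

We must bound this sum independently of $N$. For any norm on $V_m$, an eigenvalue of degree $j$ is at most $\sup_{\|x\|=1}\mathbf E\|Mx\|^j$. To see this, evaluate (4.2) at a point of the unit sphere where $|F|$ is largest. We use one norm for low degrees and another for high degrees.

For low degrees take the Euclidean norm. For fixed $x$ the vector $Ux$ is log-concave, being a linear image of a uniform point in a convex set. Apply Borell's lemma and (4.3) to $U$ and then to $U'$. Since $D_j(m)\le2^j$, we get

$$t_j\le(Cj^2\sigma)^j.\tag{5.4}$$

For high degrees take the $\ell^1$ norm. Its unit ball in $V_n$ is the convex hull of the vectors $(\mathbf e_i-\mathbf e_l)/2$. By convexity,

$$\mathbf E\|Ux\|_1^j\le a_j(m)\|x\|_1^j,\qquad a_j(m)=\mathbf EB^j,\qquad B=\tfrac12\|U_1-U_2\|_1.$$

The density of $U_1-U_2$ at $z\in V_m$ is proportional to the volume of the set of probability vectors $u$ with $u_i\ge\max(z_i,0)$ for all $i$. It is therefore proportional to $(1-\frac12\|z\|_1)^{m-1}$ on $\|z\|_1\le2$. Hence $B$ has density $(m-1)\binom{2m-2}{m-1}b^{m-2}(1-b)^{m-1}$ on $[0,1]$, and

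$$a_j(m)=\prod_{i=0}^{j-1}\frac{m-1+i}{2m-1+i}.$$

This decreases with $j$ and is at most $(2/3)^j$ for $j\le m$.

We claim that $\sum_jD_j(m)a_j(m)\le C$ for all $m$. By (4.1), this sum equals

$$\mathbf E\prod_{i=2}^m\frac1{1-B^i}=(m-1)\binom{2m-2}{m-1}\int_0^1\frac{b^{m-2}\,db}{\prod_{i=2}^m(1+b+\dots+b^{i-1})}.$$

The left side shows that the range $b\le0.9$ contributes at most $\prod_{i\ge2}(1-0.9^i)^{-1}$. For $b>0.9$, each factor in the denominator with $i\ge7$ exceeds 5. That range contributes at most $m4^m5^{6-m}$, which is bounded, proving the claim.

Let $\mu=\min(m,n)$ and $\nu=\max(m,n)$. The map (4.2) factors through the forms on $V_n$, so its rank in degree $j$ is at most $D_j(\mu)$. Consequently, for $J\le\nu$,

$$\sum_{j\ge J}t_j\le\sum_{j\ge J}D_j(\mu)a_j(\mu)a_j(\nu)\le C(2/3)^J.\tag{5.5}$$

Choose $J=\lceil3(k+1)\log\nu\rceil$, and suppose first that $\nu$ is large in terms of $k$. Then $J\le\nu$, and (5.5) is at most $C\nu^{-(k+1)}\le C(mn)^{-(k+1)/2}$. For $j<J$, consecutive bounds in (5.4) have ratio at most $CJ^2\sigma$. This is less than $1/2$, because $\sigma\le(mn)^{-1/2}\le\nu^{-1/2}$. Therefore

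$$\sum_{j>k}t_j\le C_k(mn)^{-(k+1)/2}.\tag{5.6}$$

For bounded $\nu$, the same inequality follows from (5.5) with $J=0$.

Together with (5.3), this proves the general bound in Theorem 4(a). For $k=2$ we combine $t_3\le4/(mn)^2$ with the case $k=3$ of (5.6), which gives $\varepsilon(\Omega^{(2)})\le C/(mn)$. ∎

### 5.3 The effective columns estimate

Suppose $N\ge mn$. Then $c^2>N$, so $\alpha_{\mathbf c}$ is finite, and $\gamma\ge1/6$. The transpose of (5.2) gives

$$\mathbf E[m\eta_{\mathbf c}^2]\le\frac{12}{mn}.\tag{5.7}$$

For this estimate, $\hat\rho=\Pr(\mathbf r|\alpha_{\mathbf c})/\Pr(\mathbf r)$. Each $\mathbf c$ contributes at most $2\Pr(\mathbf c)$ to (5.1). By Markov's inequality, those with $m\eta_{\mathbf c}^2>1/100$ contribute $O(1/(mn))$ in total.

Fix any other $\mathbf c$, and put $\delta=\alpha_{\mathbf c}-n$ and $z=m\delta^2/n^2$. Equation (2.1) reads $m\alpha_{\mathbf c}+1=(mn+1)/(1+\eta_{\mathbf c})$, whence

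$$|\delta|\le1.4\,n|\eta_{\mathbf c}|\le0.14\,n,\qquad z\le2m\eta_{\mathbf c}^2.$$

By moment matching, $\rho_2(\cdot,\mathbf c)$ is also the projection of $\hat\rho$ onto $\mathcal P_2$. We will show that the $L^2$ distance from $\hat\rho$ to $\mathcal P_2$, under $\Pr(\mathbf r)$, is at most

$$C\bigl(z+\sqrt{z/n}\bigr).\tag{5.8}$$

By (5.7), the average of this over $\mathbf c$ is $O(1/(n\sqrt m))$. Adding the error of $\Omega^{(2)}$ then proves Theorem 4(b).

To prove (5.8), write $\mathbf p=\mathbf y/\sum_iy_i$, where the $y_i$ are independent gamma variables of shape $n$ and mean 1. Changing the shape to $n+\delta$, with the mean fixed, multiplies their joint density by

$$L=e^{\delta S-m[\Lambda(n+\delta)-\Lambda(n)]},\qquad S=\sum_i(\log y_i-y_i+1),\qquad\Lambda(a)=\log\Gamma(a)-a\log a+a.$$

Hence $\hat\rho=\mathbf E[L|\mathbf r]$. Conditional expectation is an $L^2$ contraction. It sends symmetric quadratics in $\mathbf y$ into $\mathcal P_2$, because $\sum_iy_i$ is independent of $(\mathbf p,\mathbf r)$ and $\mathbf p$ is conditionally Dirichlet with parameters $n+r_i$. So it suffices to approximate $L$ by such a quadratic.

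Put $H=m[\Lambda(n+2\delta)-2\Lambda(n+\delta)+\Lambda(n)]$. Direct expansion gives

$$\mathbf E\bigl[L-1-\delta(S-\mathbf ES)\bigr]^2=e^H-1-2m\delta[\Lambda'(n+\delta)-\Lambda'(n)]+m\delta^2\Lambda''(n).\tag{5.9}$$

Stirling's series gives $\Lambda''(a)=O(a^{-2})$ and $\Lambda''''(a)=O(a^{-4})$ for $a\ge1$. Thus $H=O(z)$ and $e^H-1=H+O(z^2)$. On expanding $\Lambda$ about $n$, the terms in $\delta^2$ and $\delta^3$ cancel, so (5.9) is $O(z^2)$.

Finally, $S=-\frac12\sum_i(y_i-1)^2+\sum_iR(y_i)$, where $|R(y)|\le C|y-1|^3(1+y^{-1/4})$. We have $\mathbf E(y_i-1)^{12}=O(n^{-6})$ and $\mathbf Ey_i^{-1}\le2$, so the Cauchy–Schwarz inequality gives $\mathbf ER(y_i)^2=O(n^{-3})$. By independence, $\delta\sum_iR(y_i)$ has variance $O(z/n)$. This proves (5.8). ∎

### 5.4 The estimate of Good and Crook

Again suppose $N\ge mn$. Let $\phi$ and $\psi$ be $\eta_{\mathbf r}$ and $\eta_{\mathbf c}$ scaled to unit variance, so that $\rho_2=1+\sigma\phi\psi$. By Theorem 4(a),

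$$\varepsilon(\Omega^{\rm GC})\ge\sigma\,\mathbf E|\phi|\,\mathbf E|\psi|-\frac C{mn}.$$

The distribution of $\mathbf p$ is log-concave. Using $\gamma\eta_{\mathbf r}=\mathbf E[Q|\mathbf r]$ and (5.2), we find

$$\|\eta_{\mathbf r}\|_4\le\gamma^{-1}\|Q\|_4\le C\gamma^{-1}\|Q\|_2=C\gamma^{-1/2}\|\eta_{\mathbf r}\|_2.$$

Thus $\|\phi\|_4\le C$, and Hölder's inequality gives $\mathbf E|\phi|\ge\|\phi\|_4^{-2}\ge1/C$. The same holds for $\psi$. Since $\sigma\ge1/(3\sqrt{mn})$, Theorem 4(c) follows. ∎

## 6 Conclusions

Both ideas behind the effective columns estimate have exact counterparts. Less even columns make the rows stochastically less even, and the statistic that determines the number of effective columns carries the maximal correlation between the margins. The first fact gives closed-form lower bounds on matrix counts when the row sums are balanced. The analysis behind the second gives linear-time estimates whose mean error is bounded uniformly in the density. We have not determined whether the integer part in (2.3) can be removed, or whether Theorem 4(b) extends to $N<mn$.

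## Appendices

## A Non-integer numbers of columns

For $\theta>0$, give each matrix the weight $\prod_{ij}w(x_{ij})$, where $w(x)=\binom{x+\theta-1}{x}$. For integer $\theta$ this describes a uniform matrix whose columns have been merged in groups of $\theta$. For any $\theta$ the row sums follow $\Pr(\mathbf r|\alpha)$ with $\alpha=n\theta$, so the model realizes a non-integer number of columns.

**Theorem 6.** *In this model, (2.2) holds for all $m,n,N$ if and only if $\theta\ge1$.*

*Proof.* Let $\theta\ge1$. Then $w(x)w(v-x)$ is symmetric and log-concave in $x$, so the difference of two entries with a given sum has a centered distribution. Hence $V$ in Lemma 5 is still centered, and (3.2) applies after taking mixtures. The identity

$$(x+\theta)w(x)=(x+1)w(x+1)\tag{A.1}$$

shows that a column grows correctly with probabilities $(y_i+\theta)/(a+m\theta)$. The argument of Section 3.1 therefore goes through with $(\mathbf Ex_{i1}+\theta)/(s_i+2\theta)$ in Lemma 5, provided that $G(d)\ge0$ for $d\ge0$.

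To check this, let $X$ be the $2\times2$ block, with total $t$, row difference $u=s_i-s_l\ge0$, and column difference $d\ge0$. The modified $\Delta$ is a positive multiple of $\det(X+\theta)$, where $\theta$ is added to every entry. Fix $u$ and $d$, and let $S_t$ and $S'_t$ be the weighted sums of $\det X$ and $\det(X+\theta)$ over these blocks. Applying (A.1) to each diagonal gives $S'_t=S_{t+2}$. We also have the algebraic identity

$$t\det(X+\theta)=(t+4\theta)\det X+\theta ud.$$

Thus $S_t\ge0$ implies $S'_t\ge0$, the case $t=0$ being trivial. At the smallest possible total, $t=\max(u,d)$, a row or column vanishes and $S_t=0$. Induction gives $S'_t\ge0$ for all $t$, as required.

Now let $\theta<1$ and $m=2$, and compare $\mathbf c=(2,1,1)\preceq\mathbf c'=(2,2,0)$. A column with sum 2 splits evenly with probability $\beta=\theta/(2\theta+1)<1/3$. If the last two columns together split evenly with probability $\pi$, the row sums are equal with probability $\pi\beta+(1-\pi)(1-\beta)/2$. This is strictly decreasing in $\pi$. We have $\pi=1/2$ for $\mathbf c$ and $\pi=\beta$ for $\mathbf c'$, so equal row sums are more likely under $\mathbf c'$, contrary to (2.2). ∎

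## B 0-1 matrices

For 0-1 matrices the margins repel on a logarithmic scale [4], although typical margins are nearly independent in suitable asymptotic ranges [20]. Both observations have exact counterparts.

**Theorem 7.** *For a uniformly random $m\times n$ 0-1 matrix with $N$ ones, where $2\le N\le mn-2$, both inequalities of Theorem 1 are reversed, for column sums at most $m$. The maximal correlation between the margins is $1/\sqrt{mn}$.*

*Proof.* A Schur-convex function on the feasible margins can be extended to all margins by assigning its maximum value to the others. The calculation (3.2) still applies, with $v=0$ or $1$, so we need only reverse (3.1). That case is in substance Muirhead's refinement of Newton's inequalities (see [14]).

Take two columns with sums $b\le a<m$, and grow one of them by changing a uniformly chosen zero to 1. The chosen row has $s_i=0$ or $1$. If there are $z$ empty rows, an empty row is chosen with probability $z/(m-a)$ for the first column and $z/(m-b)$ for the second. The first is at least as large, which reverses (3.1) and hence (2.2). The urn argument of Section 3.3 applies with probabilities proportional to $m-s_j$, and gives $\operatorname{cov}(f(\mathbf r),g(\mathbf c))\le0$.

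Both $T$ and $T^*$ now exchange Schur-convexity and Schur-concavity, so $K$ preserves Schur-convexity. Summing the variances of the entries gives $\mathbf E[r^2|\mathbf c]=N+(N^2-c^2)/m$, and similarly with rows and columns exchanged. Hence $\phi=r^2-\mathbf Er^2$, which is non-zero in the stated range of $N$, satisfies $K\phi=\phi/(mn)$.

We finish with a standard argument for monotone chains. Suppose $Kf=\lambda f$ with $\lambda>1/(mn)$, so that $f$ is symmetric. Since $r^2$ is strictly Schur-convex, $A\phi\pm f$ are both Schur-convex for large $A$. Applying $\lambda^{-t}K^t$ and letting $t\to\infty$ shows that $f$ and $-f$ are both Schur-convex, so $f$ is constant. The largest eigenvalue on functions of mean zero is therefore $1/(mn)$. ∎

As in Corollary 2, it follows that the independence estimate is an upper bound on the number of 0-1 matrices with balanced margins. For equal margins, Canfield and McKay [8] attribute this bound to Ordentlich and Roth [21].
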